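# Tracy–Widom Fluctuations of Pareto Depth on Dyads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto depth analysis sorts the $\binom N2$ *dyads*, or vectors of pairwise dissimilarities, of $N$ training samples into Pareto fronts. The dyads are strongly dependent, yet the theory of the method treats them as independent. We ask whether this can be correct down to the random fluctuations of the fronts. We show that it is, for regular criteria under which no sample is distinguished from any other. The main example is cosine dissimilarity on independent isotropic feature vectors of a large fixed dimension $m$. For any number of criteria, the number of fronts can then be coupled with its value for independent points up to an error $N^{O(1/\sqrt m)}$. For two criteria and $m\ge512$, the number of fronts is $\sqrt2\,N+2^{-1/6}N^{1/3}\chi_N$, where $\chi_N$ converges to the GUE Tracy–Widom law, and the depth along a front has an Airy process limit. These laws appear although the $\binom N2$ points have only $O(N)$ degrees of freedom.

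**Keywords:** Pareto front, dyad, longest chain, Tracy–Widom law, invariance principle

## I. Introduction

Hsiao, Xu, Calder and Hero [1] introduced Pareto depth analysis (PDA) to detect anomalies under $K$ dissimilarity measures at once. Each pair of training samples gives a dyad in $\mathbb R^K$, and the dyads are peeled into successive Pareto fronts. A test sample is flagged when its own dyads fall among deep fronts.

The theorems of [1] concern independent points. Its authors argue that the theorems should carry over to dyads, because any one dyad shares a sample with few of the others. Their simulations of the first front support this.

The first front involves few dyads, and the dependence is much more serious at depth. With two criteria, the number $M$ of fronts is the length of a chain of about $\sqrt2N$ dyads. Viewed as a graph on the samples, this chain has more edges than vertices, so it has order $N$ independent cycles. Moreover, the region in which near-longest chains of independent points compete holds about $N^{5/3}$ dyads, and a typical sample takes part in about $N^{2/3}$ of them.

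For independent points, $M$ has the Tracy–Widom fluctuations of Ulam's problem. *Can these fluctuations survive the passage to dyads?* We prove that they can. The main tool is a comparison theorem, valid for every $K\ge2$, between the depths of dyads and the depths of independent points. Its error is an arbitrarily small power of $N$ when the criteria are sufficiently regular.

Section II reviews earlier work. Section III states the results, and Section IV describes the method. All proofs are in the Appendix.

## II. Related work

### A. Pareto depth and longest chains

For independent points, Calder, Esedoḡlu and Hero [2] found a Hamilton–Jacobi limit for Pareto depth, and Cook and Calder [3] gave rates of convergence. Abbasi, Calder and Oberman [4] applied this limit to dyads in order to speed up PDA. The limit theorem they use assumes independence.

Baik, Deift and Johansson [5] proved the Tracy–Widom law for the longest chain of independent uniform points in a square. Prähofer and Spohn [6] obtained the Airy process. Extensions include classes of conjugation-invariant permutations [7] and independent weights in thin rectangles [8]. Universality in last-passage percolation is also the subject of the recent preprint [9], which we do not use. Our question concerns dependence among the points, and we know of no earlier Tracy–Widom theorem for chains of pairwise dissimilarities.

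### B. Pairwise dissimilarities

Silverman and Brown [10] proved Poisson limits for rare pairs. Cai, Fan and Jiang [11] determined the empirical law and the extremes of the pairwise angles between random points on a sphere. Longest chains are not controlled by such statistics.

Nor can the whole array of dyads be replaced by an independent one. The Gram matrix of $N$ Gaussian vectors in $\mathbb R^m$ approaches a matrix with independent entries in total variation only when $m\gg N^3$ [12]. In this paper $m$ is fixed.

### C. Methods of proof

We use Lindeberg's replacement scheme with a soft maximum, as in Chatterjee [13] and Suidan [8]. The idea that limited independence suffices for functions with short certificates comes from complexity theory [14]. The counting argument in Lemma 2 is in the style of Razborov's proof of the switching lemma [15]. The induction in that lemma is modeled on Rossman's quasi-sunflower lemma [16].

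## III. Pareto fronts on dyads and their properties

### A. Homogeneous and regular criteria

Let $X,X_1,X_2,\dots$ be i.i.d. samples, and let $D(x,y)=D(y,x)\in\mathbb R^K$ be the vector of dissimilarities, with $K\ge2$. Put
$$\mathcal D=\{D(X_a,X_b):1\le a<b\le N\},\qquad n=\binom N2 .$$

A *chain* is a set of points that can be ordered to increase strictly in every coordinate. Let $L(\zeta)$ be the largest size of a chain in a finite set $\zeta$. When no coordinates are tied, $L(\zeta)$ is the number of Pareto fronts of $\zeta$. Thus $M=L(\mathcal D)$.

The fronts do not change when a strictly increasing function is applied to a criterion. We call the criteria *homogeneous* if, after such changes, $D(x,X)$ is uniform on $[0,1]^K$ for every $x$. In that case dyads whose index pairs form a forest are independent and uniform, as one sees by removing leaves. In particular, there are almost surely no ties. We define the depth at a location $z$ by
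$$e(z)=L(\mathcal D\cap[0,z)).$$
This is the number of fronts containing a dyad that is smaller than $z$ in every criterion.

For $z\in(0,1)^K$, let $s(z)$ be the product of the distances of its coordinates to the set $\{0,1\}$. Homogeneous criteria are *$q$-regular* if the following holds for each $j\le q$. Given $X_1,\dots,X_j$, the vector $(D(X_a,X))_{a\le j}$ has a density $h_j$, and for almost every $z=(z_1,\dots,z_j)$,
$$\big(\mathbb E\,h_j(z;X_1,\dots,X_j)^q\big)^{1/q}\le C_0\,\frac{\min_a s(z_a)^{1/2}}{\prod_a s(z_a)}.\tag{1}$$
The bound may blow up at the boundary of the cube. This allows for the fact that two samples close to a third are close to each other. No triangle inequality is assumed.

### B. Fluctuations of the fronts

Let $\mathcal Y$ be a set of $n$ independent uniform points in $[0,1]^K$. Boxes are always axis-parallel. For an integer $k\ge8$, write
$$\varepsilon_k=\frac1k+\frac{12}{k^2}.$$
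The first result compares $\mathcal D$ with $\mathcal Y$.

**Theorem 1.** *Suppose the criteria are $4k^2$-regular, where $k\ge8$. For any boxes $\Omega_1,\dots,\Omega_r\subset[0,1]^K$ and any $\sigma>0$, there is a coupling of $\mathcal D$ and $\mathcal Y$ such that*
$$\mathbb P\Big(\max_{l\le r}\big|L(\mathcal D\cap\Omega_l)-L(\mathcal Y\cap\Omega_l)\big|>\sigma\Big)\le C\Big(\frac{N^{\varepsilon_k}}{\sigma}+N^{-3/4}\Big).$$
*The constant $C$ depends only on $K,k,r$ and $C_0$.*

The second result supplies examples. Suppose a sample consists of $K$ independent feature vectors, each with a rotation-invariant law on $\mathbb R^m\setminus\{0\}$. Suppose also that criterion $l$ is a strictly increasing function of the angle between the $l$th feature vectors of the two samples. We call these *angular criteria in dimension $m$*. They include cosine dissimilarity of standard Gaussian features, and Euclidean or geodesic distance between uniform points on a sphere.

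**Theorem 2.** *For $q\ge2$, angular criteria in dimension $m\ge2q$ are $q$-regular.*

For angular criteria, the error exponent in Theorem 1 is therefore $O(1/\sqrt m)$ for every $K$. When $K=2$ the fluctuations for independent points have size $N^{1/3}$. Since $\varepsilon_8=5/16<1/3$, the two theorems yield our main result.

**Dyad Fluctuation Theorem.** *Consider two angular criteria in a fixed dimension $m\ge512$, and let $N\to\infty$.*

*(a) The variable $(M-2\sqrt n)/n^{1/6}$ converges in distribution to the GUE Tracy–Widom law.*

*(b) Let $k\ge8$ satisfy $8k^2\le m$, and fix $c<1$. Let $x,y\in(0,c]$ be deterministic, possibly depending on $N$, and put $t=\sqrt{nxy}$. If $t^{1/3}/N^{\varepsilon_k}\to\infty$, then*
$$u\longmapsto t^{-1/3}\Big(e\big(x(1+ut^{-1/3}),\,y(1-ut^{-1/3})\big)-2t\Big)$$
*converges in finite-dimensional distributions to $\mathcal A(u)-u^2$, where $\mathcal A$ is the Airy$_2$ process.*

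Part (b) applies at every fixed location. The dyad joining a test sample to its nearest neighbor has one coordinate of order $1/N$, which corresponds to $t$ of order $\sqrt N$. Part (b) reaches locations that shallow once $k\ge13$.

## IV. Comparison with independent points

The *star* of a sample is the set of dyads joining it to the earlier samples. We pass from $\mathcal Y$ to $\mathcal D$ by exchanging independent points for one star at a time.

Given the earlier samples, a star is a function of a single sample, so it is far from a set of independent points. However, homogeneity makes its first $q$ correlation functions degenerate $U$-statistics. Away from the boundary, they match those of independent points up to a relative error of about $1/N$ (Lemma 1). We must show that these few correlations are all that matter. This takes three steps.

1. **Smoothing.** A longest chain can use a given star with probability of order one, which is too large for an expansion. We cut chains into $O(J)$ short pieces and optimize over the cut points with a hierarchy of soft maxima. Up to logarithms this changes $L$ by $J$, and the derivatives of each fixed order have total size $O(J)$ (Proposition 2).
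2. **Counting influential sets.** Sets of points that can lengthen a short piece have small measure (Lemmas 2 and 3). We deduce this from the exchangeability of the samples. No information on the shape of longest chains among dyads is needed.
3. **Locality.** If a short piece needs many points of one star, then some segment of it needs a prescribed, bounded number of them. That event is controlled by finitely many correlations (Lemma 4).

The table lists the notation of the proof.

| Symbol | Meaning |
|---|---|
| $q,\ \tau$ | $q=4k^2$ and $\tau=16/q$ |
| $J$ | the power of two in $[N^{1/k+\tau},2N^{1/k+\tau})$ |
| $Q,\ \beta_Q$ | a cell of the cube, and its scale |
| $w_B$ | truncated longest chain length in a box $B$ |
| $\eta$ | the points left unchanged in one replacement step |
| $S,\ S^0$ | a star, and the independent points it replaces |
| $\rho_j$ | $j$-point correlation function of $S$ |

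## V. Conclusion

For homogeneous and sufficiently regular criteria, treating dyads as independent changes Pareto depths by only a small power of $N$. With two criteria this is accurate enough to identify the limit laws.

The theorems have two limitations. First, they require homogeneity, which excludes the criteria $|\Delta x|,|\Delta y|$ on a square used in the simulations of [1]. Second, the dimension must be large. The threshold $512$ has not been optimized, but the proof needs many points of a star to have a joint density. We have not determined whether the Tracy–Widom law holds in small dimensions, for example on the circle.

## Appendix

Two preliminary propositions come first. The proof of Theorem 1 then rests on four lemmas, and the other two theorems are proved at the end.

We take $N$ large, so that
$$N^{1/q}\le J\le N^{1/2},\qquad N^\tau/J\le N^{-1/k},\qquad JN^{2\tau}\le2N^{\varepsilon_k}.\tag{2}$$
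We write $|\cdot|$ for volume, or for the cardinality of a finite set. The norm $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

An event is *negligible* if its probability is $O(N^{-p})$ for every $p$, uniformly in the boxes, points and indices on which it depends. A union of polynomially many negligible events is negligible. Fubini's theorem and Markov's inequality give the following principle.

**(F)** If an event is negligible for each $z$ in a unit cube, then for every fixed $p$, outside a negligible event, it occurs only for a set of $z$ of measure at most $N^{-p}$.

### A. Cells and smoothing

**Proposition 1.** *Let $\zeta$ be $\mathcal D$ or $\mathcal Y$, let $B$ be a box, and let $v\ge\max(|B|,N^{-2})$. Outside a negligible event, $L(\zeta\cap B)\le CN\sqrt v\log^2N$.*

*Proof.* Divide each side of $B$ into $t=\lceil N\sqrt v\rceil$ equal parts. The resulting small boxes have volume at most $N^{-2}$, and a chain meets at most $Kt$ of them.

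Let $f=\lceil\log N\rceil$. A graph with $f^2$ edges contains a forest with $f$ edges, and the dyads of a forest are independent. So a given small box contains $f^2$ points with probability at most $\binom nfN^{-2f}\le1/f!$. ∎

Cut each axis at $2^{-t}$ and $1-2^{-t}$ for $1\le t\le\lceil2\log_2N\rceil$. This gives $O(\log^KN)$ *coarse boxes*. Each either touches the boundary and has volume at most $N^{-2}$, or has volume equal to the infimum of $s$ over it.

Now cut each axis also at the multiples of $1/J$, and call the resulting half-open boxes *cells*. A chain meets at most $2KJ$ cells, and each cell has volume at least $(2N^2)^{-K}$.

A cell $Q$ is *inner* if $\inf_Qs\ge J^2/N^2$. Every other cell lies in a coarse box of volume at most $J^2/N^2$. For an inner cell set
$$\beta_Q=\min\big(\textstyle\inf_Qs^{1/2},\,1/J\big),\qquad R_Q=\lceil N\beta_Q\log^3N\rceil,\qquad \delta_Q=N^{-1+10/q}\beta_Q .$$
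Then
$$J/N\le\beta_Q\le1/J,\qquad |Q|\le\beta_Q^2,\qquad \delta_Q\ge N^{-2}.\tag{3}$$
For a nonempty box $B$ inside an inner cell $Q$, define
$$w_B(\zeta)=\min\big(L(\zeta\cap B),R_Q\big).$$

Let $\mathbb G$ be the grid in $[0,1]^K$ of mesh $2^{-\lceil5\log_2N\rceil}$. A *leaf* is a nonempty box $[u,v)$, with $u,v\in\mathbb G$, that lies in an inner cell. There are polynomially many leaves.

Let $w=(w_B)$ be a real vector indexed by the leaves. For $u\le v$ in $\mathbb G$, put $\Phi_0(u,v)=w_{[u,v)}$ if $[u,v)$ is a leaf, and $\Phi_0(u,v)=0$ otherwise. With $T_t=2^t\log N$, define recursively
$$\Phi_t(u,v)=T_t\log\sum_{c\in\mathbb G,\ u\le c\le v}\exp\frac{\Phi_{t-1}(u,c)+\Phi_{t-1}(c,v)}{T_t}.$$
These are smooth functions of $w$. Let $H$ be the least integer with $2^H\ge5KJ$. For a smooth function $\Psi$ of $w$, put
$$[\Psi]_j=\sup_w\sum_{B_1,\dots,B_j}\ \sup_{\|w'-w\|_\infty\le4k}\big|\partial_{B_1}\cdots\partial_{B_j}\Psi(w')\big| .$$

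**Proposition 2.** *Let $\Omega$ be a box, let $u,v$ be its lower and upper corners rounded to $\mathbb G$, and let $\Phi=\Phi_H(u,v)$.*

*(i) For $\zeta=\mathcal D$ or $\mathcal Y$, with probability $1-O(1/N)$,*
$$|\Phi(w(\zeta))-L(\zeta\cap\Omega)|\le CJ\log^{K+2}N.$$

*(ii) For $1\le j\le k$, we have $[\Phi]_j\le CJ$.*

*Proof.* (i) The points of $\zeta$ are uniform and pairwise independent. So with probability $1-O(1/N)$, we have $\zeta\cap\Omega=\zeta\cap[u,v)$, and no two points have their $l$th coordinates in the same mesh interval, for any $l$. We may also assume the bound of Proposition 1 for every inner cell, with volume bound $\beta_Q^2$, and for every coarse box of volume at most $J^2/N^2$.

Let $\Phi^*$ be the maximum of $\sum_t\Phi_0(c_{t-1},c_t)$ over grid sequences $u=c_0\le\dots\le c_{2^H}=v$. Induction on the level gives
$$0\le\Phi-\Phi^*\le H\,2^H\log N\,\log|\mathbb G|\le CJ\log^3N.$$
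Concatenating chains shows that $\Phi^*\le L(\zeta\cap\Omega)$.

Conversely, take a longest chain in $\Omega$ and discard its points outside the inner cells. This loses at most $CJ\log^{K+2}N$ points. Group the remaining points by cell, and enclose each group in the smallest half-open grid box containing it. These boxes are at most $2KJ$ leaves in increasing order, and the truncation at $R_Q$ is inactive in each. Their corners, with repetitions added, form an admissible grid sequence. This proves (i).

(ii) The function $\Theta_c=\Phi_{t-1}(u,c)+\Phi_{t-1}(c,v)$ is $2^t$-Lipschitz for the supremum norm. Hence the probabilities $p_c\propto e^{\Theta_c/T_t}$ change by a factor of at most $e^{8k/\log N}$ when $w$ moves by $4k$. The chain rule gives
$$\partial_{B_1}\cdots\partial_{B_j}\Phi_t=\sum_{\mathcal P}T_t^{1-|\mathcal P|}\operatorname{cum}\big(\partial_P\Theta_c:P\in\mathcal P\big).$$
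Here $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$, $\partial_P=\prod_{a\in P}\partial_{B_a}$, and cum is the joint cumulant under $(p_c)$.

Put $\mu_{t,j}=2^{-t}\max_{u,v}[\Phi_t(u,v)]_j$, so that $[\Theta_c]_j\le2^t\mu_{t-1,j}$. Expand the cumulants into moments, bound $p_c(w')$ in terms of $p_c(w)$, and sum over the leaves. This gives
$$\mu_{t,j}\le e^{8k/\log N}\mu_{t-1,j}+\frac C{\log N}\sum_{|\mathcal P|\ge2}\ \prod_{P\in\mathcal P}\mu_{t-1,|P|}.$$
We have $\mu_{0,j}\le1$ and $H=O(\log N)$. Induction on $j$ therefore shows that $\mu_{t,j}\le C$ for all $t\le H$. ∎

### B. One replacement step

Fix $1\le i<N$. Let $\eta$ consist of the dyads among $X_1,\dots,X_i$, together with $n-\binom{i+1}2$ independent uniform points. Write $\mathbb E_0$ and $\mathbb P_0$ for expectation and probability given these samples and points.

Let $S=\{D(X_a,X_{i+1}):a\le i\}$, and let $S^0$ be a set of $i$ new independent uniform points. Under $\mathbb P_0$, the ordered $j$-tuples of distinct points of $S$ have intensity
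$$\rho_j(z)=\sum_{\text{distinct }a_1,\dots,a_j\le i}h_j(z;X_{a_1},\dots,X_{a_j}).$$
For $S^0$ the intensity is $(i)_j=i(i-1)\cdots(i-j+1)$. Note that $\rho_1=i$.

**Lemma 1.** *There is an event $\mathcal E$, determined by $X_1,\dots,X_i$ and of probability $1-O(N^{-2})$, on which*
$$\|\rho_j-(i)_j\|_{L^q(Q_1\times\dots\times Q_j)}\le\frac{J^2}N\,N^{(j+2)/q}\prod_{a=1}^j\frac N{J\beta_{Q_a}}\tag{4}$$
*for all $2\le j\le q$ and all inner cells $Q_1,\dots,Q_j$.*

*Proof.* We use Rosenthal's inequality for $U$-statistics [17, Proposition 2.1, (2.18) and Section 2.5]. It states that if $f(X_1,\dots,X_t)$ has mean zero in each variable separately, then
$$\Big\|\sum_{\text{distinct }a_1,\dots,a_t\le i}f(X_{a_1},\dots,X_{a_t})\Big\|_q\le C\sum_{I\subset\{1,\dots,t\}}i^{|I|/q+(t-|I|)/2}\,\big\|\mathbb E(f^2\mid X_I)^{1/2}\big\|_q .$$

Fix $z\in Q_1\times\dots\times Q_j$, outside a null set. Write $s_a=s(z_a)$, $\beta_a=\beta_{Q_a}$ and $h_A=h_{|A|}(z_A;X_A)$. Homogeneity gives $\mathbb E(h_j\mid X_A)=h_A$, and $h_A=1$ when $|A|\le1$. So the Hoeffding decomposition of $h_j$ is
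$$h_j=1+\sum_{|A|\ge2}f_A,\qquad f_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}h_{A'} .$$
Integrating out a variable does not increase the mixed norms in Rosenthal's inequality. Therefore
$$\|\rho_j(z)-(i)_j\|_q\le C\sum_{|A|\ge2}\ \sum_{I\subset A}N^{j-|A|+|I|/q+|A\setminus I|/2}\,\big\|\mathbb E(h_A^2\mid X_I)^{1/2}\big\|_q.\tag{5}$$

Let $\theta=q/(2q-2)$. Interpolate the conditional $L^2$ norm between $L^1$ and $L^q$, and then apply Hölder's inequality and (1). This gives
$$\big\|\mathbb E(h_A^2\mid X_I)^{1/2}\big\|_q\le\|h_I\|_q^{1-\theta}\|h_A\|_q^\theta\le C\gamma\prod_{a\in I}s_a^{-1}\prod_{a\in A\setminus I}s_a^{-\theta}.$$
Here $\gamma=1$ if $I$ is empty. Otherwise $\gamma=s_{a_0}^{1/2}$ for a chosen index $a_0\in I$.

Multiply a term of (5) by $\prod_a\beta_a/N$, and recall that $J/N\le\beta_a\le s_a^{1/2}$. Each index contributes one factor:

- an index $a\notin A$ contributes $\beta_a\le1/J$;
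- an index $a\in A\setminus I$ contributes $N^{-1/2}\beta_as_a^{-\theta}\le N^{-1/2}(N/J)^{1/(q-1)}\le N^{-1/2+1/q}$;
- an index $a\in I\setminus\{a_0\}$ contributes $N^{-1+1/q}\beta_a/s_a\le N^{1/q}/J$;
- the index $a_0$ contributes at most $N^{-1+1/q}$.

Every factor is at most $N^{1/q}/J$. Either $a_0$ exists, or there are two factors of the second kind. Hence $\|\rho_j(z)-(i)_j\|_q\le CW(z)$, where
$$W(z)=N^{-1+j/q}J^{2-j}\prod_aN/\beta_a .$$
The integral of $|\rho_j-(i)_j|^q/W^q$ over the union of all products of inner cells thus has bounded expectation. It is at most $N^2$ with probability $1-O(N^{-2})$, and this implies (4). ∎

By (2) and (3), on $\mathcal E$ we also have
$$\|\rho_j+(i)_j\|_{L^q(Q_1\times\dots\times Q_j)}\le3N^{(j+2)/q}\prod_{a=1}^j\frac N{J\beta_{Q_a}}.\tag{6}$$

From now on we identify a tuple of distinct points with its set of entries. Let $B$ be a box in an inner cell $Q$, and let $V$ be a deterministic finite set. A set $U$ is *improving* if
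$$w_B(\eta\cup V\cup U)>w_B(\eta\cup V).$$
Let $\mathcal M_j(B,V)\subset B^j$ be the set of $j$-tuples that form inclusion-minimal improving sets.

**Lemma 2.** *For $1\le j\le q$, the event $\mathcal E\cap\{|\mathcal M_j(B,V)|>\delta_Q^j\}$ is negligible, uniformly in $B$ and $V$.*

*Proof.* Drop the subscript $Q$, and let $b=\lfloor N^{-1/q}/\beta\rfloor\ge1$. We define a random set called a *probe*.

- If $i\ge N/2$, a probe consists of the dyads joining $b$ new samples to $X_1,\dots,X_i$.
- If $i<N/2$, a probe consists of $bN$ new uniform points.

Let $\alpha$ be the $\mathbb P_0$-probability that the union of $j$ independent probes is improving. We show that $\alpha$ is small, and then that a large $\mathcal M_j(B,V)$ would make it large.

*Step 1: the event $\{\alpha\ge2^{-j-1}\}$ is negligible.* A *block* means $jb$ samples in the first case, and $jbN$ uniform points in the second. Among the samples, respectively the uniform points, that define $\eta$, mark $\nu\ge N/(Cb)$ disjoint blocks. Add $t$ new blocks, where $t$ is fixed. In the first case include all dyads of the enlarged sample. The $\nu+t$ blocks are exchangeable.

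For a set $\mathcal T$ of blocks, let $\zeta_{\mathcal T}$ be the configuration with those blocks deleted and $V$ added. Call $\mathcal T$ *special* if $|\mathcal T|=t$ and restoring any one of its blocks increases $w_B(\zeta_{\mathcal T})$. By monotonicity and conditional independence, the set of new blocks is special with probability at least $\mathbb E\alpha^t$.

We claim that there are never more than $(2R)^t$ special sets. For each set $\mathcal T'$ of blocks, fix a chain in $\zeta_{\mathcal T'}\cap B$ with $w_B(\zeta_{\mathcal T'})$ points. This chain involves at most $2R$ blocks. If $\mathcal T$ is special and $\mathcal T'\subsetneq\mathcal T$, then $w_B(\zeta_{\mathcal T'})>w_B(\zeta_{\mathcal T})$, so the chain involves a block of $\mathcal T\setminus\mathcal T'$. Thus $\mathcal T$ can be built from the empty set by $t$ choices, each among at most $2R$ blocks. This proves the claim.

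Exchangeability now gives
$$\mathbb E\alpha^t\le(2R)^t\Big/\binom{\nu+t}t\le\big(CtN^{-1/q}\log^3N\big)^t .$$
Since $t$ is arbitrary, Step 1 follows from Markov's inequality.

*Step 2: the variance of a probe.* Let $\xi(g)$ be the average of $g$ over a probe, where $g$ is supported in $Q$. Then $\mathbb E_0\xi(g)=\int g$. On $\mathcal E$, (3) and (4) give
$$\|\rho_2-(i)_2\|_{L^2(Q^2)}\le|Q|^{1-2/q}N^{1+4/q}\beta^{-2}\le N^{1+8/q}.$$
So the sum of $g$ over one star has conditional variance at most $(N+N^{1+8/q})\int g^2$. For either kind of probe, $\xi(g)$ therefore has conditional variance at most $8N^{8/q}(bN)^{-1}\int g^2$. Hence
$$\mathbb E_0\,\xi(g)^2\le\Big(\int g\Big)^2+\delta\int g^2 .\tag{7}$$

*Step 3: induction on $j$.* Write $\mathcal M=\mathcal M_j(B,V)$. Take $j$ independent probes, and let $Z$ be the fraction of tuples, with one entry from each probe, that lie in $\mathcal M$. Then $\mathbb E_0Z=|\mathcal M|$. Applying (7) in each variable gives
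$$\mathbb E_0Z^2\le\sum_{A\subset\{1,\dots,j\}}\delta^{|A|}\int\Big(\int1_{\mathcal M}\,dz_{A^c}\Big)^2dz_A .$$
The empty set contributes $|\mathcal M|^2$, and the full set contributes $\delta^j|\mathcal M|$.

For any other $A$, minimality shows that the section of $\mathcal M$ at $z_A$ lies in $\mathcal M_{j-|A|}(B,V\cup z_A)$. Apply the induction hypothesis and (F). On $\mathcal E$, outside a negligible event, the section has measure at most $\delta^{j-|A|}$, except for a set of $z_A$ of measure at most $\delta^{2j}$. The contribution of $A$ is then at most $\delta^j|\mathcal M|+\delta^{2j}$.

If $|\mathcal M|>\delta^j$, it follows that $\mathbb E_0Z^2\le2^{j+1}|\mathcal M|^2$. Then $\alpha\ge\mathbb P_0(Z>0)\ge2^{-j-1}$, and this event is negligible by Step 1. ∎

Call a finite set $E$ *$B$-essential* if
$$w_B(\eta\cup E')<w_B(\eta\cup E)\quad\text{for every }E'\subsetneq E.$$
Such a set lies in $B$. Let $\mathbf B$ be a list of at most $k$ boxes, each inside an inner cell. A tuple of distinct points is *covered by $\mathbf B$* if it is a union of sets, each of which is essential for some box in $\mathbf B$. Let $\mathcal C_j(\mathbf B)$ be the set of covered $j$-tuples.

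**Lemma 3.** *Let $j\le q$, and let $Q_1,\dots,Q_j$ be inner cells. On $\mathcal E$, outside a negligible event,*
$$|\mathcal C_j(\mathbf B)\cap(Q_1\times\dots\times Q_j)|\le C\prod_a\delta_{Q_a}.$$

*Proof.* We reveal a covered tuple in groups. Suppose a proper subset $U$ of it has been revealed. Choose $B\in\mathbf B$ and a $B$-essential subset $E$ of the tuple with $E\not\subset U$. Then $E\setminus U$ is improving for the box $B$ and the set $V=E\cap U$. So it contains a minimal improving set, which we take as the next group.

There are boundedly many patterns specifying the groups of indices, their boxes and their sets $V$. For a fixed pattern, each group lies in a set $\mathcal M_l(B,V)$ determined by the earlier groups. Integrate over the groups from last to first, using Lemma 2 at each stage. This gives $\prod_a\delta_{Q_a}$.

It remains to count the tuples for which one of these uses of Lemma 2 fails. By (F), they have measure at most $N^{-2j}$, which is at most $\prod_a\delta_{Q_a}$. ∎

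Let $\mathcal E'\subset\mathcal E$ be the event on which Lemma 3 holds for all lists of at most $k$ leaves. It has probability $1-O(N^{-2})$. By (3),
$$(N/\beta_Q)\,\delta_Q^{1-1/q}\le N^{12/q}.\tag{8}$$
The set $\mathcal C_j(\mathbf B)$ meets only boundedly many products of cells. Apply Hölder's inequality on each, with (4), (6) and (8). On $\mathcal E'$, for $2\le j\le q$, we obtain
$$\int_{\mathcal C_j(\mathbf B)}|\rho_j-(i)_j|\le C\frac{J^2}N\Big(\frac{N^\tau}J\Big)^j\le CN^{-1+2\tau},\tag{9}$$
$$\int_{\mathcal C_j(\mathbf B)}\big(\rho_j+(i)_j\big)\le C\Big(\frac{N^\tau}J\Big)^j\le CN^{-j/k}.\tag{10}$$

**Lemma 4.** *With probability $1-O(N^{-7/4})$, neither $S$ nor $S^0$ has a subset of more than $4k$ points that is essential for a leaf.*

*Proof.* Put $j=4k+1$. Suppose that $E$ is $B$-essential, with $B\subset Q$ and $|E|\ge j$. Deleting any point of $E$ lowers $w_B(\eta\cup E)$. Hence $L((\eta\cup E)\cap B)\le R_Q$, and every longest chain in $(\eta\cup E)\cap B$ contains $E$.

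Let $z_1,\dots,z_j$ be the first $j$ points of $E$ along such a chain. Let $B'$ be the open box with corners $z_1$ and $z_j$. Any longest chain in $(\eta\cup E)\cap B'$ can be substituted for the part of the original chain in $B'$, so it contains $z_2,\dots,z_{j-1}$. These $j-2$ points therefore form a $B'$-essential set.

Let $\mathcal C_Q\subset Q^j$ be the set of all tuples with this last property. Apply Lemma 3 to $B'$ for each fixed pair $(z_1,z_j)$, and then apply (F). On $\mathcal E$, outside a negligible event, we get $|\mathcal C_Q|\le C|Q|^2\delta_Q^{j-2}$ for every inner cell $Q$.

By (3), $(N/\beta_Q)^2|Q|^{2-2/q}\le N^{2+4/q}|Q|$. Hölder's inequality, with (6) and (8), now gives
$$\int_{\mathcal C_Q}\big(\rho_j+(i)_j\big)\le C|Q|\,N^{2+8/q}\Big(\frac{N^{13/q}}J\Big)^{4k-1}\le C|Q|\,N^{-2+1/k+2/k^2}.$$
The last exponent is below $-7/4$. Summing over $Q$ bounds the expected number of such tuples in $S$ and $S^0$. Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

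### C. Proof of Theorem 1

We may assume that $\sigma\ge J$, since otherwise the bound is trivial. Let $\phi:\mathbb R^r\to[0,1]$ be smooth, with derivatives up to order $k$ bounded by $C$. Let $\Phi^{(l)}$ be the function given by Proposition 2 for $\Omega_l$, and put
$$\Psi=\phi\big(\Phi^{(1)}/\sigma,\dots,\Phi^{(r)}/\sigma\big).$$
Proposition 2(ii) and the chain rule give $[\Psi]_j\le CJ/\sigma$ for $1\le j\le k$. We claim that
$$\big|\mathbb E\Psi(w(\eta\cup S))-\mathbb E\Psi(w(\eta\cup S^0))\big|\le C\Big(\frac J\sigma N^{-1+2\tau}+N^{-7/4}\Big).\tag{11}$$

*Truncation.* For a finite set $U$, define
$$\tilde w_B(U)=\max\{w_B(\eta\cup E):E\subset U,\ |E|\le4k\},\qquad G(U)=\Psi(\tilde w(U)).$$
Then $\|\tilde w(U)-w(\eta)\|_\infty\le4k$ for every $U$. A minimal subset of $S$ attaining the value $w_B(\eta\cup S)$ is $B$-essential, and the same holds for $S^0$. By Lemma 4, it therefore suffices to prove the bound (11) for $|\mathbb EG(S)-\mathbb EG(S^0)|$.

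*Finite differences.* Write $\Delta_yG(U)=G(U\cup\{y\})-G(U)$, and $\Delta_z=\Delta_{z_1}\cdots\Delta_{z_j}$ for a tuple $z$. Let $\iota(y,B,U)$ be the indicator that $y$ belongs to a $B$-essential subset of $U$ with at most $4k$ points. We show that for $1\le j\le k$ there are weights $\pi_j\ge0$, depending only on $\eta$, such that
$$|\Delta_zG(U)|\le\sum_{\mathbf B=(B_1,\dots,B_j)}\pi_j(\mathbf B)\prod_{a=1}^j\iota(z_a,B_a,U\cup z),\qquad\sum_{\mathbf B}\pi_j(\mathbf B)\le\frac{CJ}\sigma.\tag{12}$$

Let $\omega(\lambda)$, for $\lambda\in[0,1]^j$, be the multilinear interpolation of the vectors $\tilde w(U\cup z_I)$, $I\subset\{1,\dots,j\}$. It stays within $4k$ of $w(\eta)$. The difference $\Delta_zG(U)$ is the integral over $[0,1]^j$ of
$$\partial_{\lambda_1}\cdots\partial_{\lambda_j}\Psi(\omega)=\sum_{\mathcal P}\ \sum_{(B_P)_{P\in\mathcal P}}\Big(\prod_{P\in\mathcal P}\partial_{B_P}\Big)\Psi(\omega)\ \prod_{P\in\mathcal P}\partial_{\lambda_P}\omega_{B_P},$$
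where $\mathcal P$ again runs over partitions.

Each factor $\partial_{\lambda_P}\omega_B$ is bounded by a constant. It vanishes unless, for every $a\in P$, adding $z_a$ to some set $U\cup z_I$ raises $\tilde w_B$. When this happens, a minimal set attaining the larger value is $B$-essential, has at most $4k$ points, and contains $z_a$. Setting $B_a=B_P$ for $a\in P$ and using the bounds on $[\Psi]_1,\dots,[\Psi]_j$ proves (12).

*Expansion.* Order the points of $S$. For $U\subset S$, let $S_{<U}$ be the set of points that precede every point of $U$. Telescoping $k$ times gives the identity
$$G(S)=\sum_{U\subset S,\ |U|<k}\Delta_UG(\emptyset)+\sum_{U\subset S,\ |U|=k}\Delta_UG(S_{<U}).\tag{13}$$
The same identity holds for $S^0$. We compare conditional expectations on $\mathcal E'$.

The terms with $|U|\le1$ have equal expectations for $S$ and $S^0$. For $2\le j<k$, the expectations of the terms with $|U|=j$ differ by
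$$\frac1{j!}\int\Delta_zG(\emptyset)\,\big(\rho_j(z)-(i)_j\big)\,dz .$$
When $U=\emptyset$, the product in (12) vanishes outside $\mathcal C_j(\mathbf B)$. So by (9), this difference is at most $C(J/\sigma)N^{-1+2\tau}$ in absolute value.

Now consider the last sum in (13), and fix $\mathbf B$. A $k$-tuple for which the product in (12) is nonzero lies in a union of $k$ essential subsets of $S$, each with at most $4k$ points. That union is covered by $\mathbf B$ and has between $k$ and $4k^2=q$ points. Each such union contains boundedly many $k$-tuples. By (10), the last sum in (13) has conditional expected absolute value at most
$$C\frac J\sigma\sum_{j=k}^qN^{-j/k}\le C\frac J\sigma N^{-1}.$$
The same bound holds for $S^0$. Since $0\le G\le1$, the complement of $\mathcal E'$ contributes $O(N^{-2})$. This proves (11).

*Summation and coupling.* The set $\eta\cup S$ at step $i$ has the law of $\eta\cup S^0$ at step $i+1$. The first configuration in this sequence is $\mathcal Y$, and the last is $\mathcal D$. Write $\mathbf L(\zeta)=(L(\zeta\cap\Omega_l))_{l\le r}$. Summing (11) over $i$, and using Proposition 2(i) and (2), gives
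$$\big|\mathbb E\phi(\mathbf L(\mathcal D)/\sigma)-\mathbb E\phi(\mathbf L(\mathcal Y)/\sigma)\big|\le\kappa:=C\big(N^{\varepsilon_k}/\sigma+N^{-3/4}\big).$$

For a finite set $A\subset\mathbb R^r$, let $A^\sigma$ be its closed $\sigma$-neighborhood in the supremum norm. Mollifying an indicator gives an admissible $\phi$ with $1_A\le\phi(\cdot/\sigma)\le1_{A^\sigma}$, whose derivative bounds do not depend on $A$. Hence, for every such $A$,
$$\mathbb P(\mathbf L(\mathcal D)\in A)\le\mathbb P(\mathbf L(\mathcal Y)\in A^\sigma)+\kappa .$$
By Strassen's theorem [18], these inequalities imply a coupling in which the two vectors differ by more than $\sigma$ with probability at most $\kappa$. Sampling the point sets from their conditional laws completes the proof. ∎

### D. Proof of Theorem 2

First consider a single criterion, and normalize the feature vectors to the unit sphere. Replace an angle by the normalized area $z$ of a spherical cap of that radius. This makes the criterion uniform on $[0,1]$ given either of the two samples.

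The cosine $t$ of the angle has density proportional to $(1-t^2)^{(m-3)/2}$. Consequently $\hat z=\min(z,1-z)$ is comparable to $(1-t^2)^{(m-1)/2}$, with constants depending on $m$.

Let $j\le q$, and let $\Gamma$ be the Gram matrix of $X_1,\dots,X_j$. Project $X$ onto their span. This shows that the cosines $t_a=\langle X,X_a\rangle$ have joint density
$$c_{m,j}(\det\Gamma)^{-1/2}\big(1-t^{\mathsf T}\Gamma^{-1}t\big)_+^{(m-j-2)/2}.$$
The quantity $t^{\mathsf T}\Gamma^{-1}t$ is the squared length of the projection, so it is at least $\max_at_a^2$. Dividing by the marginal densities, we find that the joint density of the $z_a$ is at most
$$C(\det\Gamma)^{-1/2}\,\frac{\min_a\hat z_a^{(m-j-2)/(m-1)}}{\prod_a\hat z_a^{(m-3)/(m-1)}}\le C(\det\Gamma)^{-1/2}\,\frac{\min_a\hat z_a^{(m-j)/(m-1)}}{\prod_a\hat z_a}.$$
The exponent $(m-j)/(m-1)$ is at least $1/2$, because $m\ge2j$.

By Gram–Schmidt orthogonalization, $\det\Gamma$ is a product of independent $\mathrm{Beta}\big(\frac{m-a+1}2,\frac{a-1}2\big)$ variables, for $2\le a\le j$. Thus $\mathbb E(\det\Gamma)^{-q/2}$ is finite whenever $q<m-j+1$. This holds since $m\ge2q$.

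The $K$ criteria are independent, so their densities and their $L^q$ norms multiply. A product of minima is at most the minimum of the products, and (1) follows. ∎

### E. Proof of the Dyad Fluctuation Theorem

By Theorem 2, Theorem 1 applies for every $k\ge8$ with $8k^2\le m$.

(a) Take $k=8$, $\Omega_1=[0,1]^2$ and $\sigma=N^{0.32}$. Since $5/16<0.32<1/3$, Theorem 1 gives a coupling in which $(M-L(\mathcal Y))/n^{1/6}\to0$ in probability. By [5], $(L(\mathcal Y)-2\sqrt n)/n^{1/6}$ converges in distribution to the GUE Tracy–Widom law.

(b) Consider a Poisson process of unit intensity in the plane. Let $\ell_t(u)$ be the length of its longest chain in $[0,t+ut^{2/3}]\times[0,t-ut^{2/3}]$. By [6], $t^{-1/3}(\ell_t(u)-2t)$ converges to $\mathcal A(u)-u^2$ in finite-dimensional distributions. Rescaling the axes gives (b) for a Poisson process of intensity $n$ in place of $\mathcal D$.

Next we pass to $\mathcal Y$. Among $p$ independent uniform points, the last one can lengthen the longest chain in a box only if it lies on every longest chain there. By exchangeability this has probability $O(p^{-1/2})$, since the expected length of a longest chain is $O(\sqrt p)$. Replacing a Poisson($n$) number of points by exactly $n$ therefore changes each chain length by $O(1)$ in expectation. So (b) holds for $\mathcal Y$.

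Finally, apply Theorem 1 to the boxes corresponding to finitely many values of $u$, with $\sigma=(N^{\varepsilon_k}t^{1/3})^{1/2}$. Both $N^{\varepsilon_k}/\sigma$ and $\sigma/t^{1/3}$ tend to zero, so the limit transfers to $\mathcal D$. ∎
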